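\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title{The computational price of robustness in Bayesian Student's $t$ regression: a sharp threshold for Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian linear regression with Student's $t$ errors is known to resist arbitrarily large outliers. This guarantee concerns the exact posterior distribution, which can have well separated modes. We determine when that distribution can be computed whatever the responses. The model has fixed degrees of freedom $\nu$, an unknown scale and the usual normal--inverse-gamma prior. The $n\times p$ design has independent standard normal entries, and the responses may be chosen after seeing it. For $\nu\ge3$ and $n$ at least a constant multiple of $p$, we give a polynomial-time algorithm which, with high probability over the design, approximately samples the posterior and approximates the marginal likelihood for every response vector. The same holds for every $\nu>1$ once $n$ exceeds a power of $p$ that depends on $\nu$. For $\nu\le1$, which includes Cauchy errors, approximate sampling is NP-hard under randomized reductions at every polynomial sample size $n\ge p^{30}$. With polynomially many observations, the posterior is thus tractable exactly when $1/(\nu+1)$, the proportion of outliers that the model is known to tolerate, is less than one half, unless NP-hard problems have efficient randomized algorithms. The exponent in our running time is large: the result classifies the problem and does not provide a practical sampler.
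\end{abstract}

\section{Introduction}\label{sec:intro}

Replacing normal errors by heavy-tailed ones is the standard Bayesian protection against outliers. The theory of \emph{resolution of conflict} \cite{OP} explains what this achieves by following the posterior distribution as some observations diverge. For linear regression, the main results are in \cite{GDB,HIS,GH,G}. In particular, Gagnon \cite{G} shows that, with a normal--inverse-gamma prior and Student's $t$ errors with $\nu$ degrees of freedom, the posterior has a proper limit whenever the proportion of outliers is below $1/(\nu+1)$. Each outlier leaves only a factor $\sigma^\nu$, where $\sigma$ is the error scale.

The same paper names two costs of this protection. The first is a loss of efficiency, quantified in \cite{GH}. The second is that the posterior is no longer explicit and must be approximated. This second cost bears directly on the theory. A theorem about arbitrary outliers helps a user only if the posterior can be computed for those same outliers.

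The available results do not settle this question. The Gibbs sampler for the model is geometrically ergodic under mild conditions \cite{RH,BH}, and spectral properties of such samplers are studied in \cite{Ha}. These results do not give polynomial running times. Polynomial bounds are known for probit, logit and lasso regression \cite{LZ}, and for heavy-tailed targets satisfying a generalized concavity assumption \cite{MFY}. Heavy-tailed errors create a different difficulty, namely multimodality. The Student's $t$ location--scale likelihood is unimodal for $\nu\ge1$, apart from ties \cite{Co,MSS}, but this does not extend to regression \cite{Ga}, and local modes can trap Markov chains \cite{AGR}. The algorithm of \cite{Bh} avoids the difficulty by targeting the posterior of the uncontaminated data under a log-concave model. We know of no earlier polynomial-time guarantee for the Student's $t$ posterior itself with growing dimension and arbitrary responses.

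We answer the question for the prior of \cite{G} and an $n\times p$ design with independent standard normal entries. Nothing is assumed about the responses.
\begin{itemize}
\item If $\nu\ge3$ and $n\ge Cp$, with $C$ a constant, then with high probability over the design the posterior can be approximately sampled in polynomial time for every response vector. This covers the common choice $\nu=4$, for which the Gibbs sampler can be exponentially slow.
\item If $1<\nu<3$, the same holds when $n\ge Cp^C$, with $C$ depending on $\nu$.
\item If $\nu\le1$, approximate sampling is NP-hard at every polynomial sample size $n\ge p^{30}$.
\end{itemize}

The algorithm rests on the mechanism that limits robustness in \cite{G}: the scale grows until the residuals are, on average, small enough. When $\nu>1$, this forces the log-posterior to be locally concave in all but a bounded number of directions, wherever there is appreciable mass. It also implies that the ranks of the residuals at \emph{any} point reveal a subspace of bounded dimension that points towards \emph{every} such region. When $\nu\le1$, the traces left by remote outliers can be used to cancel the curvature, and a hard optimization problem can be placed in the resulting flat region.

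Several tools are borrowed. Slicing the data by rank comes from sliced inverse regression \cite{Li,CW}. Dimension reduction through Hermite moment tensors comes from agnostic learning \cite{DK}. Returning a list of candidates is in the spirit of list-decodable regression \cite{KKK}. Gridding a few bad directions follows \cite{KLR}, and the hard problem is Nesterov's cubic form \cite{Ne}.

Section~\ref{sec:context} presents the model and the assumptions, and Section~\ref{sec:result} the two theorems. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

\section{Context, model and assumptions}\label{sec:context}

The data are a matrix $X$ with rows $x_1,\dots,x_n\in\re^p$ and a vector $y\in\re^n$. The model used for the analysis is
\[
Y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad i=1,\dots,n.
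\]

\begin{Assumption}\label{ass:model}
The errors $\varepsilon_i$ are independent Student's $t$ variables with $\nu>0$ degrees of freedom, independent of $(\beta,\sigma)$. The prior is $\beta\mid\sigma\sim\mathcal N(0,\sigma^2I_p)$, with $\sigma^2$ inverse-gamma of shape $a>0$ and scale $b>0$. The numbers $\nu,a,b$ are fixed.
\end{Assumption}

\begin{Assumption}\label{ass:design}
The entries of $X$ are independent standard normal variables.
\end{Assumption}

We do not assume that $y$ follows the model. Throughout, $C$ and $c$ denote positive constants that depend only on $\nu,a,b$, unless stated otherwise, and may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, $\E_n$ for the average over $i=1,\dots,n$, $P_V$ for the orthogonal projection on $V$, and $Z$ for a standard normal variable.

Put $\e^s=\sqrt\nu\,\sigma$ and $r_i=\e^{-s}(y_i-x_i^T\beta)$. The posterior density of $(\beta,s)$ is proportional to $\e^{-(\nu+1)U}$, where
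\[
U=\frac12\sum_{i=1}^n\log(1+r_i^2)+ks+\frac R2,\qquad
k=\frac{n+p+2a}{\nu+1},\qquad R=\rho\,\e^{-2s}(\|\beta\|^2+2b),
\]
and $\rho=\nu/(\nu+1)$. The marginal likelihood $m(y)$ is an explicit constant times $\int\e^{-(\nu+1)U}$. Define
\[
w(r)=\frac1{1+r^2},\qquad q(r)=1-w(r),\qquad\psi(r)=r\,w(r),
\]
so that $\psi'=w(2w-1)$. With $\nabla$ denoting differentiation in $\beta$,
\begin{align}
\partial_sU&=k-\sum_iq(r_i)-R,&
\partial_s^2U&=2\sum_iq(r_i)w(r_i)+2R,\label{eq:ds}\\
\e^s\nabla U&=-\sum_i\psi(r_i)x_i+\rho\,\e^{-s}\beta,&
\e^{2s}\nabla^2U&=\sum_i\psi'(r_i)x_ix_i^T+\rho I_p.\label{eq:db}
\end{align}

We call $(\beta,s)$ \emph{$\gamma$-balanced} if
\[
\|\beta\|\le n\e^s,\qquad\E_n[q(r_i)]\le\frac1{\nu+1}+\gamma,\qquad\|\E_n[\psi(r_i)x_i]\|\le\gamma.
\]
A remote outlier has $q(r_i)\approx1$, so the middle condition is a counterpart, at finite distances, of the bound on the proportion of outliers in \cite{G}. The posterior enforces it for every data set.

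\begin{Proposition}\label{prop:balanced}
Suppose that Assumption~\ref{ass:model} holds and let $\gamma\in(0,1)$. There is a constant $C$, depending also on $\gamma$, with the following property. If $n\ge Cp$ and $\|X\|^2\le3n$, then for every $y$ the posterior gives probability at least $1-\e^{-n/C}$ to the $\gamma$-balanced points with
\begin{equation}\label{eq:range}
-\log n\le s\le\log(1+\|y\|)+C\log n.
\end{equation}
\end{Proposition}

\begin{proof}
Let $g=\gamma/2$ and take $C$ so large that $k\le n\min\{1,(\nu+1)^{-1}+g\}$. If a bijection $\mathcal S$ preserves Lebesgue measure, then $\e^{(\nu+1)(U-U\circ\mathcal S)}$ has posterior mean 1. The event $\{U-U\circ\mathcal S\ge t\}$ therefore has posterior probability at most $\e^{-t}$ for $t>0$.

By \eqref{eq:ds}, $0\le\partial_s^2U\le2(k-\partial_sU)$. Increasing $s$ by $\theta=g/4$ thus changes $U$ by at most $\theta\,\partial_sU+\theta^2(k-\partial_sU)$. This is at most $-g^2n/8$ when $\partial_sU\le-gn$. Outside an event of probability $\e^{-g^2n/8}$, we therefore have $\sum_iq(r_i)+R\le k+gn\le2n$. For large $n$, this gives the first two balance conditions and the lower bound on $s$.

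By \eqref{eq:db}, $\e^{2s}\nabla^2U\preceq4nI_p$. For a unit vector $v$, moving $\beta$ by $-(g/8)\e^sv$ decreases $U$ by at least $g^2n/32$ when $\e^sv^T\nabla U\ge gn/2$. A union bound over a $1/2$-net of the sphere gives $\|\e^s\nabla U\|\le gn$ outside an event of probability $5^p\e^{-g^2n/32}$. Since $R\le2n$, the third condition follows.

Finally, $\int\e^{-(\nu+1)U}\d\beta\le C^p\e^{-(n+2a)s}$. Let $s_1=\log(1+\|y\|)$. Integrating over $\|\beta\|\le\e^{s_1}$ and $s\in[s_1,s_1+1]$, where $\sum_ir_i^2\le8n$, shows that the total integral is at least $\e^{-Cn}p^{-p/2}\e^{-(n+2a)s_1}$. The upper bound on $s$ follows.
\end{proof}

The usual Gibbs sampler writes the errors as scale mixtures of normal variables and alternates between the latent precisions and $(\beta,\sigma)$. It does not solve our problem, even with one covariate and a proportion of outliers that the model tolerates.

\begin{Proposition}\label{prop:slow}
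Suppose that Assumptions~\ref{ass:model} and~\ref{ass:design} hold, with $p=1$ and $1<\nu\le6$. With probability tending to 1 as $n\to\infty$, there is a vector $y$ with fewer than $n/(\nu+1)$ non-zero entries for which the spectral gap of the Gibbs sampler is at most $\e^{-cn}$.
\end{Proposition}

The proof is in Appendix~\ref{sec:slow}. It exhibits two regions of the parameter space separated by an exponentially deep barrier.

\section{Complexity characterization result}\label{sec:result}

As is customary for continuous sampling problems, we count operations on real numbers. These are arithmetic, comparisons, elementary functions, uniform random draws and singular value decompositions.

\begin{Theorem}\label{thm:easy}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:design} hold with $\nu>1$. There are a constant $C$ and a randomized algorithm with the following property. Assume that
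\[
n\ge Cp\ \text{ if }\nu\ge3,\qquad n\ge Cp^C\ \text{ if }1<\nu<3.
\]
With probability at least $1-n^{-1/2}$ over $X$, simultaneously for all $y\in\re^n$ and $\epsilon\in(0,1/2)$, the algorithm uses at most $\{n\log(3+\|y\|)/\epsilon\}^C$ operations and returns
\begin{description}
\item[(a)] a draw whose law is within $\epsilon+\e^{-n/C}$ of the posterior in total variation;
\item[(b)] a number which, with probability at least $1-\epsilon$, is within $\epsilon+\e^{-n/C}$ of $\log m(y)$.
\end{description}
The same holds if an intercept, with the same prior as the other coefficients, is added to the model.
\end{Theorem}

\begin{Theorem}\label{thm:hard}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:design} hold with $0<\nu\le1$. There are integers $p_0$ and $K$ with the following property. Consider a graph with at least one edge, whose numbers of vertices and edges add up to $p\ge p_0$, and let $n\ge p^{30}$. From the graph and $X$, one can generate in time polynomial in $n$ a random vector $y\in\{-1,1,n^K\}^n$ such that one posterior draw of $\beta$ reveals the clique number of the graph, by a polynomial-time computation. This succeeds with probability at least $0.99$ over $X$, $y$ and the draw.
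\end{Theorem}

Fix $\nu\le1$ and an integer $j\ge30$. Suppose that a polynomial-time sampler for $n=p^j$ were within $0.1$ of the posterior in total variation, for every $y$, on $90\%$ of the designs. By Theorem~\ref{thm:hard}, it would compute clique numbers with probability at least $0.79$, and that problem is NP-hard. Together, the two theorems therefore place the boundary of tractability exactly at $\nu=1$, when polynomially many observations are allowed.

Theorem~\ref{thm:easy} restricts neither the number of outliers nor their positions, and their magnitude enters only through its logarithm. It covers moderate outliers, about which limit theorems are silent, as well as data sets at or beyond the breakdown point. Part (a) gives posterior quantiles and credible sets, and Part (b) gives Bayes factors between models that satisfy the assumptions. Theorem~\ref{thm:hard} is a worst-case statement over $y$, but the design in it is random. The hardness thus cannot be attributed to leverage points or collinearity.

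\section{Proof of Theorem~\ref{thm:easy}}\label{sec:proof1}

We first state a covering result and deduce the theorem from it. We then prove the covering result, which is the main step.

Two technical lemmas are in Appendix~\ref{sec:lemmas}. Lemma~\ref{lem:design} gives three properties (G1)--(G3) of Gaussian designs, involving a tolerance $\eta$, a dimension bound $d$ and a degree $D$. Lemma~\ref{lem:convex} shows that $U$ is locally convex apart from $d$ directions. It fixes the constants $c_1$, $\zeta$ and $\eta_0$ used below.

\begin{Proposition}\label{prop:cover}
Let $\nu>1$. There are constants $\gamma\in(0,c_1/2]$, $\eta\in(0,\eta_0]$ and $D$ with the following property. Suppose that $n\ge Cp$ and that (G1) and (G2) hold. If $\nu<3$, suppose also that $n\ge p^D$ and that (G3) holds. For every $y$ and $s$, one can compute in $n^C$ operations a list of points of norm at most $Cn\e^s$, such that every $\beta^*$ for which $(\beta^*,s)$ is $\gamma$-balanced lies within $2\zeta\e^s$ of a point of the list.
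\end{Proposition}

\subsection{From the covering to the theorem}

We work on the event of Lemma~\ref{lem:design}, which does not involve $y$. We use the following standard result on log-concave sampling \cite{AK,LV}. Let $\mathcal K\subset\re^p$ be a convex set with a membership oracle, of diameter at most $M$, containing a given ball of radius $1/M$. Let $f$ be convex and $M$-Lipschitz on $\mathcal K$. In time polynomial in $p$, $M$ and $1/\epsilon$, one can sample from the density proportional to $\e^{-f}$ on $\mathcal K$ with total variation error $\epsilon$. One can also estimate $\int_{\mathcal K}\e^{-f}$ with relative error $\epsilon$ and failure probability $\epsilon$.

Apply Proposition~\ref{prop:balanced} with $\gamma/2$, and cover the range \eqref{eq:range} by intervals $(s_j-n^{-3},s_j]$. If $(\beta,s)$ is $(\gamma/2)$-balanced and $s$ lies in the $j$th interval, then $(\beta,s_j)$ is $\gamma$-balanced, because $q(r_i)$ decreases with $s$ and $|r\psi'(r)|\le1/2$.

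For each $j$, compute the list of Proposition~\ref{prop:cover} at $s_j$. For each listed $\beta_0$, compute the subspace $W$ of Lemma~\ref{lem:convex}, and discard $\beta_0$ if $\dim W>d$. By Lemma~\ref{lem:convex}(b), the retained points still cover all balanced points. Tile $W$ by cubes of side $\e^{s_j}/n$. For each cube $Q$ meeting the centred ball of radius $2\zeta\e^{s_j}$, form the cell
\[
\mathcal C=\bigl(\beta_0+Q+\{z\in W^\perp:\|z\|\le2\zeta\e^{s_j}\}\bigr)\times(s_j-n^{-3},s_j].
\]
The number of cells is $N\le n^C\log(3+\|y\|)$, and their union has posterior probability at least $1-\e^{-n/C}$.

Let $\beta_1$ be $\beta_0$ plus the centre of $Q$, and define on $\mathcal C$
\[
U_{\mathcal C}(\beta,s)=U(\beta,s_j)+\tfrac32n\e^{-2s_j}\|P_W(\beta-\beta_1)\|^2.
\]
Every $\beta$ in the cell is within $4\zeta\e^{s_j}$ of $\beta_0$, so $U_{\mathcal C}$ is convex by Lemma~\ref{lem:convex}(a). The added term is at most $3d/(2n)$, and $|\partial_sU|\le Cn^2$ on the cell by \eqref{eq:ds}. Hence $(\nu+1)|U_{\mathcal C}-U|\le1$ for large $n$. After dividing $\beta$ by $\e^{s_j}$, the quoted sampling result applies to $(\nu+1)U_{\mathcal C}$ with $M=Cn$.

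We can therefore sample from, and integrate, the mixture $\tilde\pi=\sum_{\mathcal C}1_{\mathcal C}\,\e^{-(\nu+1)U_{\mathcal C}}$. On the union of the cells,
\[
\frac1{\e^2N}\le\frac{\e^{-(\nu+1)U}}{\e\,\tilde\pi}\le1.
\]
Rejection sampling with this acceptance probability produces the posterior conditioned on the union. We stop after $O(N\log(1/\epsilon))$ trials and run the subroutines with accuracy $(\epsilon/N)^C$. This proves (a). The integral of $\e^{-(\nu+1)U}$ over the union equals $\e\int\tilde\pi$ times the overall acceptance probability. Polynomially many trials estimate the latter with small relative error, which proves (b).

With an intercept $\mu$, Proposition~\ref{prop:balanced} applies to the augmented design, whose squared norm is at most $3n$, and gives $|\mu|\le n\e^s$. We round $\mu$ to a grid of mesh $\e^{s_j}n^{-3}$, as we did for $s$, and build the cells for each grid value with the responses $y_i-\mu$. Since $|\partial_\mu U|\le Cn\e^{-s}$ on the cells, the rest is unchanged.

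\subsection{Proof of Proposition~\ref{prop:cover}}

Let $\He_l$ be the monic Hermite polynomial of degree $l$. Let $\mathbf{He}_l(x)$ be the symmetric tensor with $\langle\mathbf{He}_l(x),v^{\otimes l}\rangle=\He_l(x^Tv)$ for unit vectors $v$. For example, $\mathbf{He}_1(x)=x$ and $\mathbf{He}_2(x)=xx^T-I_p$. Constants $J$, $D$ and $\alpha\le1$ are chosen below, with $D=2$ when $\nu\ge3$.

Given $\beta$, sort the residuals $y_i-x_i^T\beta$. Split the indices into $J$ consecutive slices $A_1,\dots,A_J$, of sizes between $n/(2J)$ and $2n/J$. For $1\le l\le D$, regard
\[
T_{jl}=\frac1{|A_j|}\sum_{i\in A_j}\mathbf{He}_l(x_i)
\]
as a $p\times p^{l-1}$ matrix. Let $V(\beta)$ be the span of all left singular vectors of these matrices whose singular values exceed $\alpha/2$. We claim that $\dim V(\beta)\le C$ and that, for a constant $c_2\in(0,1)$,
\begin{equation}\label{eq:direction}
\|P_{V(\beta)}(\beta^*-\beta)\|\ge c_2\|\beta^*-\beta\|
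\end{equation}
whenever $(\beta^*,s)$ is $\gamma$-balanced and $\|\beta^*-\beta\|\ge\zeta\e^s$.

\paragraph{The claim implies the proposition.}
Grow a tree whose nodes are pairs $(\beta,\ell)$, starting from $(0,n\e^s)$. A node with $\ell<2\zeta\e^s$ is a leaf. Any other node has children $(\beta+\Delta,(1-c_2^2/4)\ell)$. Here $\Delta$ runs over a $(c_2^2\ell/4)$-net, containing 0, of the centred ball of radius $\ell$ in $V(\beta)$. The branching is bounded and the depth is $O(\log n)$, so there are at most $n^C$ leaves. All have norm at most $Cn\e^s$.

Let $(\beta^*,s)$ be $\gamma$-balanced. The inequality $\|\beta^*-\beta\|\le\ell$ holds at the root, and it passes from a node to one of its children. If $\|\beta^*-\beta\|\le\ell/2$, take $\Delta=0$. Otherwise \eqref{eq:direction} applies, and the net point nearest to $P_{V(\beta)}(\beta^*-\beta)$ leaves a distance of at most
\[
(1-c_2^2)^{1/2}\ell+c_2^2\ell/4\le(1-c_2^2/4)\ell.
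\]
The leaves thus form the required list. It is here that we need the light tails of the prior: they give the initial radius $n\e^s$, and hence the logarithmic depth.

\paragraph{A test function.}
We turn to the claim. Write $\beta^*-\beta=t\e^sv$, with $\|v\|=1$ and $t\ge\zeta$. Put $z_i=x_i^Tv$, and let $r_i$ be the standardized residuals at $(\beta,s)$. Those at $(\beta^*,s)$ are $r_i^*=r_i-tz_i$, and balance gives
\begin{equation}\label{eq:bal}
\E_n[q(r_i^*)]\le\frac1{\nu+1}+\gamma,\qquad|\E_n[z_i\psi(r_i^*)]|\le\gamma.
\end{equation}
Say that a probability measure $\mu$ on $\re$ \emph{matches} if $|\int\He_l\,\d\mu|\le\alpha$ for $1\le l\le D$. We construct a function $\Phi(r,z)$ and a number $\tau>0$ such that
\begin{enumerate}
\item[(i)] $\E_n[\Phi(r_i,z_i)]\ge c_3$;
\item[(ii)] $|\partial_r\Phi(r,z)|\le L(1+z^{D_0})\,\tau/(\tau^2+r^2)$;
\item[(iii)] $\int\Phi(r,z)\,\mu(\d z)\le c_3/2$ for every $r$ and every matching $\mu$.
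\end{enumerate}
The constants $c_3>0$, $L$, $D$ and $\alpha$ depend only on $\nu$. The exponent $D_0\le D$ is 2 if $\nu\ge3$, and 4 otherwise.

\emph{Case $\nu\ge3$.} Let $\tau=(1+t^2)^{1/2}$ and
\[
\Phi(r,z)=\frac{2\tau}t\,\psi(r/\tau)\,z+q(r/\tau)(z^2-1).
\]
Since $|\psi'|\le w$, $|q'|\le w$ and $\tau/t\le(1+\zeta^{-2})^{1/2}$, property (ii) holds. For (i), we use the following identity, in which $r^*=r-tz$ and $B=\tau^2+r^2$:
\begin{equation}\label{eq:identity}
\Phi(r,z)-\Bigl\{w(r^*)(1+z^2)-1+\frac{2z\psi(r^*)}t\Bigr\}
=\frac{\{Br^*-r(1+r^{*2})\}^2}{t^2B(1+r^{*2})}\ge0.
\end{equation}
To check it, multiply by $t^2$. The expression in braces on the left becomes $r^2-Bq(r^*)$, while $t^2\Phi=r^2-2rr^*+r^2(1+r^{*2})/B$. Their difference is the stated square.

Next, $w(r^*)(1+z^2)-1\ge\min(z^2,1)-2q(r^*)$, as is seen by treating $z^2\le1$ and $z^2>1$ separately. Also $\E\min(Z^2,1)=1-\{2/(\pi\e)\}^{1/2}>0.516$. By (G1), \eqref{eq:bal} and \eqref{eq:identity},
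\[
\E_n[\Phi(r_i,z_i)]\ge0.516-2\eta-\frac2{\nu+1}-2\gamma-\frac{2\gamma}\zeta\ge0.01,
\]
provided that $\eta$ and $\gamma(1+1/\zeta)$ are at most $10^{-3}$. This is (i). As $\Phi(r,\cdot)$ is a combination of $\He_1$ and $\He_2$ with bounded coefficients, (iii) holds with $D=2$ and $\alpha$ small.

\emph{Case $1<\nu<3$.} Take $\gamma\le c_1\zeta/2$. Then $\bar w=\E_n[w(r_i^*)]\ge1/2+c_1$. Jensen's inequality gives $\E_n[\psi'(r_i^*)]\ge\bar w(2\bar w-1)\ge c_1$. If $t\le6$, let $\tau=1$ and
\[
\Phi(r,z)=\psi'(r-tz)+z\psi(r-tz)/t.
\]
Then $\E_n[\Phi(r_i,z_i)]\ge c_1-\gamma/\zeta\ge c_1/2$, and Gaussian integration by parts gives $\E\Phi(r,Z)=0$. If $t>6$, let $\tau=t/6$ and
\[
\Phi(r,z)=w\{(r-tz)/\tau\}-1/4.
\]
Then $\E_n[\Phi(r_i,z_i)]\ge\bar w-1/4\ge1/4$, while $\E\Phi(r,Z)\le(2\pi)^{-1/2}\pi/6-1/4<0$. In both situations, (i) holds with $c_3=c_1/2$. Property (ii) follows from $|w'|+|\psi'|+|\psi''|\le Cw$ and $w(r-u)\le2(1+u^2)w(r)$. Moreover, $|\partial_z\Phi|\le C(1+|z|)$.

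For every $\epsilon'>0$, there are $D\ge4$ and $\alpha>0$ such that every matching measure is within $\epsilon'$ of $\mathcal N(0,1)$ in the Wasserstein distance $W_2$. Otherwise, a sequence of measures would have all its moments converge to the normal ones without converging in $W_2$, contradicting the moment convergence theorem. The bound on $\partial_z\Phi$ now gives $\int\Phi(r,z)\,\mu(\d z)\le\E\Phi(r,Z)+C\epsilon'$. This yields (iii) for $\epsilon'$ small.

\paragraph{Some slice does not match.}
Fix $J>44\pi L/c_3$. Suppose that the empirical law of $(z_i)_{i\in A_j}$ matches for every $j$. The average of $1+z_i^{D_0}$ over each slice is then at most 11. Replace each $r_i$ by the smallest residual in its slice. The oscillations of $\arctan(r/\tau)$ over the slices add up to at most $\pi$. By (ii), $\E_n[\Phi(r_i,z_i)]$ therefore changes by at most $22\pi L/J<c_3/2$. After the replacement it is at most $c_3/2$, by (iii). This contradicts (i).

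Hence $|\langle T_{jl},v^{\otimes l}\rangle|>\alpha$ for some $j$ and $l$, and
\begin{equation}\label{eq:svd}
\alpha<\|T_{jl}^Tv\|\le\|T_{jl}\|\,\|P_{V(\beta)}v\|+\alpha/2.
\end{equation}
It remains to bound the norms and the dimension. If $\nu\ge3$, then $\|T_{jl}\|\le4J$ for $l=1,2$, because $\|X\|^2\le2n$. Taking $\eta\le\alpha/(4J)$ and applying (G2) to the indicator of each slice gives $\dim V(\beta)\le J(1+d)$. If $\nu<3$, then (G3) and the Cauchy--Schwarz inequality bound the squared Frobenius norm of $T_{jl}$ by $4J\,D!$. This bounds both $\|T_{jl}\|$ and the number of singular values above $\alpha/2$. In both cases, \eqref{eq:svd} gives \eqref{eq:direction}. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:proof2}

We first construct the responses. We then analyse a population version of $U$, and finally transfer the analysis to the posterior. Constants implied by $O(\cdot)$ depend only on $\nu,a,b$, and $p$ is large.

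\paragraph{The responses.}
Index the coordinates of $\re^p$ by the vertices and the edges of the graph. Let $\kappa\ge2$ be the clique number, and put
\[
h(v)=\sum_{\text{edges }\{j,l\}}v_jv_lv_{\{j,l\}},\qquad H=\max_{\|v\|=1}h(v).
\]
By the Motzkin--Straus theorem \cite{MS}, the maximum of $\sum_{\text{edges}}t_jt_l$ over the probability simplex is $(1-1/\kappa)/2$. Apply the Cauchy--Schwarz inequality to the edge coordinates, and optimize the split of the norm between edges and vertices. As in \cite{Ne}, this gives
\begin{equation}\label{eq:clique}
H^2=\tfrac2{27}(1-1/\kappa).
\end{equation}

Let $\theta=p^{-2}$, and let $\bar h$ be $\theta h$ truncated to $[-1,1]$. Put $N=\lfloor2(n-k)\rfloor$. Since $\nu\le1$, we have $\nu n/2\le N\le n$. For $i\le N$, draw $y_i\in\{-1,1\}$ independently, with $\E[y_i\mid X]=\bar h(x_i)$. For $i>N$, set $y_i=\omega=n^K$, where $K=\lceil4+20/\nu\rceil$.

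Write $\varsigma=\e^s$. The choice of $N$ gives $k-(n-N)=N/2+\xi$ with $|\xi|\le1/2$. Therefore
\begin{equation}\label{eq:split}
\bar U:=U-(n-N)\log\omega=NG_N+\xi s+\frac R2+\frac12\sum_{i>N}\log\frac{(\omega-x_i^T\beta)^2+\varsigma^2}{\omega^2},
\end{equation}
where
\[
G_N=\frac1{2N}\sum_{i\le N}\log\{(y_i-x_i^T\beta)^2+\varsigma^2\}-\frac s2.
\]
This is the average Cauchy negative log-likelihood, up to a factor and an additive constant. The traces of the outliers have thus reduced every $\nu\le1$ to the Cauchy case.

\paragraph{The population objective.}
Let $G=\E G_N-\frac12\log2$. Let $x$ be a standard normal vector and $u=x^T\beta$. Separating the even and odd parts in $y_i$ gives $G=G_0+\E[\bar h(x)\,o(u,\varsigma)]$, where
\[
G_0=\frac14\E\log\Bigl\{1+\frac{(1-\varsigma^2-u^2)^2}{4\varsigma^2}\Bigr\},\qquad
o(u,\varsigma)=\frac14\log\frac{(1-u)^2+\varsigma^2}{(1+u)^2+\varsigma^2}.
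\]
We have $|o(u,\varsigma)|\le|o(u,0)|$ and $\int o(u,0)^2|u|^{-1}\d u<\infty$. A centred normal density is at most $1/|u|$. Hence $\E[o(u,\varsigma)^2]\le C$, uniformly in $\beta$ and $\varsigma$.

Also $\E h(x)^2\le p$ and $|\bar h-\theta h|\le|\theta h|^{10}$. By Gaussian hypercontractivity \cite[Ch.~5]{Ja}, the $L^{20}$ norm of a cubic polynomial is at most an absolute constant times its $L^2$ norm. It follows that, uniformly,
\begin{equation}\label{eq:pop}
|G-G_0|\le Cp^{-3/2},\qquad
G=G_0+\theta\,h(\beta)\,\E[\partial_u^3o(u,\varsigma)]+O(p^{-15}).
\end{equation}
For the second formula, we integrated by parts once in each of the three distinct variables of each monomial of $h$.

Let
\[
S=\E(1-\varsigma^2-u^2)^2=(1-\varsigma^2-\|\beta\|^2)^2+2\|\beta\|^4.
\]
If $G_0\to0$ along a sequence, then $(1-\varsigma^2)/\varsigma-(\|\beta\|^2/\varsigma)Z^2\to0$ in probability. Both coefficients then tend to 0, so $S\to0$.

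For small $S$, we have $|1-\varsigma|+\|\beta\|^2=O(S^{1/2})$, which gives $G_0=S/16+O(S^{3/2})$. The function $\partial_u^3o$ is even in $u$, has bounded derivatives for $\varsigma$ near 1, and equals $1/2$ at $(0,1)$. Its expectation is thus $1/2+O(S^{1/2})$. As $|h(\beta)|\le\|\beta\|^3\le S^{3/4}$, we obtain
\begin{equation}\label{eq:local}
G=\frac S{16}+\frac\theta2h(\beta)+O(S^{3/2}+\theta S^{5/4}+\theta^6).
\end{equation}
Let $v^\circ$ be a unit vector with $h(v^\circ)=H$. Put $\beta^\circ=-3\theta Hv^\circ$ and $\e^{2s^\circ}=1-\|\beta^\circ\|^2$. By \eqref{eq:local},
\begin{equation}\label{eq:good}
G(\beta^\circ,s^\circ)=-\tfrac{27}8(\theta H)^4+O(\theta^6).
\end{equation}

\paragraph{A posterior draw nearly minimizes $G$.}
With probability tending to 1, $\|X\|^2\le2n$. By Proposition~\ref{prop:balanced}, a posterior draw then lies with high probability in
\[
\mathcal R=\{(\beta,s):-\log n\le s\le C\log n,\ \|\beta\|\le n\e^s\},
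\]
a set of volume at most $n^{Cp}$. On the ball of radius $1/n$ about $(\beta^\circ,s^\circ)$, whose volume is at least $n^{-Cp}$, the function $U$ varies by $O(1)$. Comparing integrals shows that, with probability tending to 1, the draw also satisfies
\begin{equation}\label{eq:near}
\bar U(\beta,s)\le\bar U(\beta^\circ,s^\circ)+Cp\log n\le Cn.
\end{equation}

On $\mathcal R$ we have $|x_i^T\beta|\le n^2\varsigma$. Either $|x_i^T\beta|\le\omega/2$ or $\varsigma\ge\omega/(2n^2)$, so the last term of \eqref{eq:split} is at least $-n\log(2n^2)$. Also $G_N\ge s/2$. If $\varsigma>\omega/n^4$, it follows that
\[
\bar U\ge\tfrac12(N-1)(K-4)\log n-n\log(2n^2)\ge n\log n,
\]
contrary to \eqref{eq:near}. So $\varsigma\le\omega/n^4$, and the last term of \eqref{eq:split} is $O(1)$. Since $R\ge0$ everywhere and $R=O(1)$ at $(\beta^\circ,s^\circ)$, we get
\[
G_N(\beta,s)\le G_N(\beta^\circ,s^\circ)+Cp\log n/n.
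\]

At each point of $\mathcal R$, the summands of $G_N$ are independent, with sub-Gaussian norm $O(\log n)$. Both $G_N$ and its mean are $n^C$-Lipschitz for $s\ge-\log n$. Hoeffding's inequality over a net of $n^{Cp}$ points gives, with probability tending to 1,
\[
\sup_{\mathcal R}|G_N-\E G_N|\le C(p\log^3n/n)^{1/2}\le\theta^6,
\]
where we used $n\ge p^{30}$. By \eqref{eq:good}, the draw therefore satisfies
\begin{equation}\label{eq:draw}
G(\beta,s)\le-\tfrac{27}8(\theta H)^4+O(\theta^6)<0.
\end{equation}

\paragraph{Reading the clique number.}
By \eqref{eq:pop} and \eqref{eq:draw}, $G_0\le Cp^{-3/2}$, so $S$ is small and \eqref{eq:local} applies. It gives $S\le C\theta S^{3/4}+C\theta^6$, whence $S=O(\theta^4)$. With $v=\beta/\|\beta\|$, we then have
\[
G(\beta,s)\ge\frac{\|\beta\|^4}8-\frac\theta2\|\beta\|^3|h(v)|-O(\theta^6)\ge-\tfrac{27}8\{\theta h(v)\}^4-O(\theta^6).
\]
Comparison with \eqref{eq:draw} yields $H^4-O(p^{-4})\le h(v)^4\le H^4$. By \eqref{eq:clique}, the values of $H^4$ for distinct clique numbers differ by at least $c/p^2$. Rounding $h(v)^4$ to the nearest such value recovers $\kappa$. \qed

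\section{Conclusion}\label{sec:conclusion}

For Gaussian designs and the conjugate prior, the quantity $1/(\nu+1)$ governs computation as well as robustness. When it is at most $1/4$, a number of observations proportional to the dimension makes the posterior computable in polynomial time for all responses. When it is below $1/2$, polynomially many observations suffice. When it reaches $1/2$, the problem is NP-hard however large the polynomial.

Several questions remain open. We do not know the smallest sufficient sample size for $1<\nu<3$, and we do not claim that the value 3 is optimal for linear sample size. Our results do not cover general designs, or the log-regularly varying errors that achieve whole robustness. Finally, the exponent in Theorem~\ref{thm:easy} is far too large for practical use. It would be useful to know whether moves along the subspaces $V(\beta)$, added to a standard sampler, retain the guarantee at a moderate cost.

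\appendix

\section{Two lemmas}\label{sec:lemmas}

\begin{Lemma}\label{lem:design}
Suppose that Assumption~\ref{ass:design} holds and let $\eta\in(0,1/4)$. There are $d$ and $C$, depending only on $\eta$, such that the following hold with probability at least $1-\e^{-n/C}$ when $n\ge Cp$.
\begin{description}
\item[(G1)] For every unit vector $v$, the empirical law of $(x_i^Tv)_{i\le n}$ is within $\eta$ of $\mathcal N(0,1)$ in $W_2$. In particular, $\|X\|^2\le2n$.
\item[(G2)] For all $t_1,\dots,t_n\in[-1,1]$, the matrix $\E_n[t_i(x_ix_i^T-I_p)]$ has at most $d$ eigenvalues outside $[-\eta,\eta]$.
\end{description}
For each $D$, there is $C_D$ such that the following holds with probability at least $1-n^{-1/2}/2$ when $n\ge C_Dp^{4D}$.
\begin{description}
\item[(G3)] For $1\le l\le D$ and every tensor $B$ of order $l$ and unit Frobenius norm, $\E_n[\langle B,\mathbf{He}_l(x_i)\rangle^2]\le2\,l!$.
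\end{description}
\end{Lemma}

\begin{proof}
We use Gaussian concentration and standard bounds on nets \cite{Ve}. In particular, $\|X\|\le2\sqrt n$ except with exponentially small probability.

For fixed $v$, the distance in (G1) is an $n^{-1/2}$-Lipschitz function of the standard normal vector $Xv$, and its mean tends to 0 as $n\to\infty$. It thus exceeds $\eta/2$ with probability at most $\e^{-\eta^2n/32}$ for large $n$. It is also 2-Lipschitz in $v$. A union bound over an $(\eta/4)$-net of the sphere proves (G1).

For (G2), fix an integer $d_0$ and take $d=2d_0$. We may assume that $p\ge d_0$. For a $p\times d_0$ matrix $Q$ with orthonormal columns, let
\[
F(Q)^2=\E_n\bigl[(\|Q^Tx_i\|/\sqrt{d_0}-1)^2\bigr].
\]
Then $\E F(Q)\le(2/d_0)^{1/2}$. In Frobenius norm, $F$ is $(nd_0)^{-1/2}$-Lipschitz in $X$ and $2d_0^{-1/2}$-Lipschitz in $Q$. A net of such matrices has $\e^{Cp}$ elements, with $C$ depending on $d_0$. We obtain $\sup_QF(Q)\le3d_0^{-1/2}$ with the required probability. For $d_0$ large, the matrix $M$ in (G2) therefore satisfies, for all $Q$,
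\[
|\mathrm{tr}(Q^TMQ)|/d_0\le\E_n\bigl|\,\|Q^Tx_i\|^2/d_0-1\bigr|\le F(Q)\{F(Q)+2\}\le\eta.
\]
So $M$ has fewer than $d_0$ eigenvalues above $\eta$, and fewer than $d_0$ below $-\eta$.

For (G3), the second moment matrix of the $p^l$ entries of $\mathbf{He}_l(x)$ has norm $l!$. Each entry of its empirical version has variance at most $C_D'/n$. By Markov's inequality, the Frobenius distance between the two exceeds 1 with probability at most $C_D'p^{2D}/n$. Summing over $l$ gives the result.
\end{proof}

\begin{Lemma}\label{lem:convex}
Let $\nu>1$ and $c_1=1/4-1/\{2(\nu+1)\}>0$. There are $\zeta\in(0,c_1/6]$ and $\eta_0>0$, depending only on $\nu$, such that the following hold under (G1) and (G2) with $\eta\le\eta_0$. Given $(\beta_0,s)$, with residuals $r_i$, let $W$ be spanned by the eigenvectors of $M_0=\E_n[\psi'(r_i)x_ix_i^T]$ whose eigenvalues are below $c_1/2$.
\begin{description}
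\item[(a)] For every $\beta_1$, the function $\beta\mapsto U(\beta,s)+\frac32n\e^{-2s}\|P_W(\beta-\beta_1)\|^2$ is convex on the ball of radius $4\zeta\e^s$ about $\beta_0$.
\item[(b)] If $\|\beta_0-\beta^*\|\le2\zeta\e^s$ and $(\beta^*,s)$ is $(c_1/2)$-balanced, then $\dim W\le d$.
\end{description}
\end{Lemma}

\begin{proof}
Since $|\psi'|\le1$, we have $M_0\succeq-2I_p$, and hence $M_0+3P_W\succeq(c_1/2)I_p$. Move $\beta_0$ by $\e^s\Delta$, with $\|\Delta\|\le4\zeta$. Let $v$ be a unit vector and $z_i=x_i^Tv$. As $|\psi''|\le2$, the change in $v^TM_0v$ is at most
\begin{align*}
2\E_n[\min(1,|x_i^T\Delta|)z_i^2]&\le2\E_n[(z_i^2-A)_+]+2A\,\E_n|x_i^T\Delta|\\
&\le2\E(Z^2-A)_++6\eta+12A\zeta,
\end{align*}
for any $A>0$, by (G1). Choose $A$ large, and then $\eta_0\le c_1/2$ and $\zeta$ small, so that this is at most $c_1/2$. With \eqref{eq:db}, this proves (a).

For (b), the function $w$ is 1-Lipschitz. At $\beta_0$ we thus have
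\[
\bar w=\E_n[w(r_i)]\ge\tfrac12+2c_1-\tfrac12c_1-3\zeta\ge\tfrac12+c_1,
\]
and so $\E_n[\psi'(r_i)]\ge\bar w(2\bar w-1)\ge c_1$. Write $M_0=\E_n[\psi'(r_i)]I_p+\E_n[\psi'(r_i)(x_ix_i^T-I_p)]$ and apply (G2).
\end{proof}

\section{Proof of Proposition~\ref{prop:slow}}\label{sec:slow}

Define $\theta_0$ by $\Prob(|Z|>\theta_0)=1/(\nu+1)$. Since $\nu\le6$, we have $\theta_0<1.5$. For $\theta\in(\theta_0,1.5)$, let $O=\{i:|x_i|>\theta\}$. Set $y_i=1/x_i$ for $i\in O$, and $y_i=0$ otherwise. With $\varsigma=\e^s$, and up to an additive constant,
\[
U=\sum_ig(x_i)+(k-|O|)s+\frac R2,\qquad
g(x)=\begin{cases}\frac12\log(1+\beta^2x^2/\varsigma^2),&|x|\le\theta,\\[2pt]
\frac12\log\{(1-\beta x^2)^2+\varsigma^2x^2\},&|x|>\theta.\end{cases}
\]
Let $G(\beta,\varsigma)=\E g(Z)$. From $\log(1+t)\le t$ and $\E[Z^2;|Z|>1.5]>0.52$, we get $G(\varsigma^2,\varsigma)\le-0.02\varsigma^2+1.5\varsigma^4$. Thus $G(0.01,0.1)\le-5\epsilon$, where $\epsilon=10^{-5}$.

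The contribution of $|Z|>\theta$ to $G$ is at least $-\E\log_-|1-\beta Z^2|$, where $\log_-=\max(-\log,0)$. The variables $\log_-|1-\beta Z^2|$ are bounded in $L^2$, uniformly in $\beta$, because $\log Z^2$ has a bounded density. Their mean is therefore bounded, and it tends to 0 as $\beta\to0$. The contribution of $|Z|\le\theta$ is non-negative, and it tends to infinity as $\varsigma\to0$, uniformly over $|\beta|\ge\varsigma^{1/2}$. Hence there is $s_0<\log0.1$, independent of $\theta$, such that $G\ge-\epsilon$ on the slab $\mathcal B=\{s_0-1\le s\le s_0\}$.

Choose $\theta$ so that $\xi=1/(\nu+1)-\Prob(|Z|>\theta)$ lies in $(0,\epsilon/(1+|s_0|))$. Then $(k-|O|)/n\to\xi$ in probability, and $|O|<n/(\nu+1)$ with probability tending to 1. The function $G+\xi s$ is at least $-2\epsilon$ on $\mathcal B$. It is at most $-5\epsilon$ at $(\beta,\varsigma)=(0.01,0.1)$, above the slab. It is also at most $-5\epsilon$ at some point below the slab, since $G(0,\varsigma)\le\varsigma^2/2$.

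The net argument of Section~\ref{sec:proof2} shows that $\E_n[g(x_i)]-G\to0$ in probability, uniformly on $\mathcal B\cap\{|\beta|\le n\}$ and near these two points. On the rest of $\mathcal B$, we have $U\ge c\beta^2-Cn$. Writing $\pi$ for the posterior, we conclude that, with probability tending to 1,
\[
\pi(\mathcal B)\le\e^{-cn}\min\{\pi(s<s_0-1),\ \pi(s>s_0)\}.
\]

Let $\lambda$ denote the latent precisions. The spectral gap is the infimum of $\E\Var(F\mid\lambda)/\Var(F)$ over functions $F$ of $(\beta,s)$ \cite{LWK}. Take $F=\min\{1,(s-s_0+1)_+\}$, so that $\Var(F)\ge\pi(s<s_0-1)\,\pi(s>s_0)$. Given $\lambda$, the variable $-2s$ is a translate of the logarithm of a gamma variable with shape $a+n/2$. It is log-concave with bounded variance. A log-concave law on $\re$ satisfies the Poincar\'e inequality with constant at most 12 times its variance \cite{Bo}. Hence $\E\Var(F\mid\lambda)\le C\pi(\mathcal B)$, and the result follows. \qed

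\end{document}
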